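# Agnostic On-Line Learning with Simple Hypotheses at the Cost of Batch Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that agnostic on-line learning can be almost as cheap as learning from a single training set. Assume that one can sample approximately from the exponential weights distribution that a list of examples induces on a class of $N$ hypotheses. Then one can achieve expected regret $(1+1/\ln N)\sqrt{(T\ln N)/2}$ in $T$ rounds against an oblivious adversary, while each example is handed to the sampler only $O(\log^5(NT))$ times. Earlier reductions process a typical example about $\sqrt T$ times. A similar result, with larger regret, holds for an algorithm that approximately minimizes a linearly perturbed empirical error.

As an application we exhibit on-line learners for rectangles and for unions of two disjoint rectangles over an $n\times n$ grid. They use only hypotheses from these classes, achieve the optimal regret $O(\sqrt{T\log n})$ even against an adaptive adversary, and need amortized time $\mathrm{polylog}(nT)$ per example. Against an oblivious adversary the same holds for halfplanes.

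## 1 INTRODUCTION

A central task of computational learning theory is to find simple prediction rules quickly, under assumptions that real data can be expected to satisfy. Maass [Ma] pursued this task in the model of agnostic PAC-learning, which assumes nothing about the labels. He showed that the *minimizing disagreement problem* (find a hypothesis with the fewest errors on $m$ given examples) can be solved in $O(m^2\log m)$ steps for rectangles and for unions of two disjoint rectangles. He also observed that a learner needs only an approximate solution, which one can compute from a compressed training set. It is now known that an error rate within $\varepsilon$ of the optimum can be reached in about $m+1/\varepsilon^2$ steps for rectangles [MP 18], and in about $m+1/\varepsilon^d$ steps for halfspaces in $\mathbf R^d$ [MP 21].

The resulting learning algorithms still assume that the examples are drawn independently from a fixed distribution. We show in this paper that one can drop this assumption as well, at the price of logarithmic factors in the computation time.

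In *agnostic on-line learning* the learner chooses in each round $s=1,\dots,T$ a hypothesis $h_s$ from a class $\mathcal H$. It then receives a loss function $\ell_s:\mathcal H\to[0,1]$. For classification, $\ell_s(h)$ indicates whether $h$ misclassifies the $s$-th example. The *regret* is

$$\sum_{s=1}^T\ell_s(h_s)-\min_{h\in\mathcal H}\sum_{s=1}^T\ell_s(h).$$

The adversary is *oblivious* if it fixes all losses in advance. It is *adaptive* if $\ell_s$ may depend on all random choices of the learner before round $s$.

Our learners are *proper*: they commit to a member of $\mathcal H$ before they see the example. This is in the spirit of [Ma], where the hypothesis is meant to be read by a human. Without this requirement one could handle rectangles by a linear learner over dyadic boxes.

The method of exponential weights [LW] has expected regret $\sqrt{(T\ln N)/2}$ for $N$ hypotheses. For a single attribute it can be implemented quickly with a tree (see e.g. [CK]). For other large classes one reduces on-line learning to a batch problem: one samples from the exponential weights distribution, or one minimizes a randomly perturbed loss ([KV], [SKS], [DHL], and recently [BH]). A plain minimization oracle does not suffice in general [HK].

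These reductions run the batch algorithm on the entire history in every round. Their "lazy" versions ([KV], [GVW]) run it only when the hypothesis changes. But regret $O(\sqrt T)$ requires $\Omega(\sqrt T)$ changes of the hypothesis (see [AT]). Thus the best general reductions known to us cost as much as about $\sqrt T$ batch computations on $T$ examples.

We lower this factor from $\sqrt T$ to a polynomial in $\log N$ and $\log T$. Over the grid $\{0,\dots,n-1\}^d$ this yields the following total computation times for $T$ rounds:

- $\tilde O(T)$ for the class $\mathcal R_2$ of axis parallel rectangles and the class $\mathcal U\text{-}\mathcal R_2$ of unions of two disjoint rectangles, against an adaptive adversary;
- $\tilde O(T+T^{k/4})$ for rules with $k$ threshold tests, against an oblivious adversary;
- $\tilde O(T^{d/2})$ in expectation for halfspaces in dimension $d\ge2$, against an oblivious adversary.

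The expected regret is $\tilde O(\sqrt T)$ in the second case. In the other two cases it is $O(\sqrt{T\log n})$, which is optimal for $T\ge\log n$ [BPS].

Here $\tilde O$ hides powers of $\log(nT)$, the numbers $k$ and $d$ are constants, and $n\ge2$ is a power of 2. The learner knows $T$. We count steps on a RAM with real arithmetic, elementary functions, and uniform random reals.

We will use two standard results (see Theorem 2.2 with its proof, and the appendix, in [CL]).

(A) Consider experts with initial weights $w_i$ and losses in $[0,1]$. In each of $u$ rounds, follow expert $i$ with probability proportional to $w_i\exp(-\eta\cdot\text{its loss so far})$. If $L_i$ is the total loss of expert $i$, then the expected total loss is at most

$$\frac{\eta u}{8}+\frac1\eta\ln\frac{\sum_i w_i}{\sum_i w_ie^{-\eta L_i}}.$$

For $p$ equal weights and suitable $\eta$ this is at most $\min_iL_i+\sqrt{(u\ln p)/2}$.

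(B) A sum of $u$ martingale differences, each confined (given the past) to an interval of length 1, exceeds $x>0$ with probability at most $e^{-2x^2/u}$.

Learners that are restarted on several time scales occur in [HS] and [DGS]. Small pools of random experts occur in [HK] and, together with a recursion over time scales, in [PZ]. Our new observation is that a small sample from the exponential weights distribution and a learner that ignores the past make up for each other's failures.

We prove the general reduction in section 2 and apply it to $\mathcal R_2$ and $\mathcal U\text{-}\mathcal R_2$. In section 3 we replace sampling by minimization, and we treat threshold rules and halfspaces.

## 2 EFFICIENT ON-LINE LEARNING WITH RECTANGLES AND OTHER FINITE CLASSES

Let $\mathcal H$ be finite. Let $\nu$ be a distribution on $\mathcal H$ with $\nu(h)\ge1/N$ for all $h$, where $N\ge3$. We set

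$$\Lambda:=\ln(NT),\qquad r:=\lceil48\Lambda^2\rceil,\qquad \eta_t:=\sqrt{\frac{8\ln N}{t}},\qquad \rho(t):=\Big(1+\frac1{\ln N}\Big)\sqrt{\frac{t\ln N}{2}}.$$

A *sampler* receives a number $t\le T$ and a list of at most $t$ loss functions, with sum $G$. It has to output each $h\in\mathcal H$ with probability at least $e^{-1/r}\pi_G(h)$, where

$$\pi_G(h):=\frac{\nu(h)e^{-\eta_tG(h)}}{Z(G)},\qquad Z(G):=\sum_{h\in\mathcal H}\nu(h)e^{-\eta_tG(h)}.$$

For this it suffices to draw from $\pi_{\tilde G}$, for any $\tilde G$ that differs from $G$ everywhere by at most

$$\theta_t:=\frac1{2r\eta_t}=\Omega(\sqrt t/\Lambda^{2.5}).$$

Up to logarithmic factors, this is the accuracy that an agnostic PAC-learner needs on $t$ examples.

**Theorem 1:** *Given a sampler, one can achieve expected regret at most $\rho(T)$ against every oblivious adversary, in such a way that each loss function occurs in only $O(\Lambda^5)$ calls of the sampler.*

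*If the sampler needs expected time at most $\tau(t)$, where $\tau(t)/t\ge1$ is nondecreasing, then the learner needs altogether $O(\Lambda^5\tau(T))$ expected steps and $O(\Lambda^3T)$ evaluations of a loss function.*

**Proof:** We define recursively for each interval $I$ of rounds a learner $A(I)$ that sees only the losses in $I$. The desired learner is $A(\{1,\dots,T\})$. Set $t:=|I|$ and $\eta:=\eta_t$. All calls of the sampler by $A(I)$ itself use the parameter $t$.

If $t\le r$, then $A(I)$ calls the sampler in every round on the preceding losses in $I$, and uses its output.

If $t>r$, then $A(I)$ divides $I$ into $r$ consecutive *blocks* of length at most $2t/r$. At the start of a block $B$ it proceeds as follows.

1. It draws a *pool* of $P:=2r$ hypotheses by independent calls of the sampler on the losses in $I$ that precede $B$.
2. It starts the learner $A(B)$, with independent random choices.
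3. During $B$ it applies (A), with rate $\eta$, to these $P+1$ experts. Each member of the pool has initial weight 1, and $A(B)$ has initial weight 3.

We show by induction on $t$ that $A(I)$ has expected regret at most $\rho(t)$ in $I$.

Assume first that $t\le r$. In each round the expected loss exceeds that of an exact draw from $\pi_G$ by at most $1/r$. By (A) with weights $\nu$, the expected regret is at most $\sqrt{(t\ln N)/2}+t/r$. This is at most $\rho(t)$, since $t/r\le\sqrt{t/r}\le\sqrt{t/(2\ln N)}$.

Assume now that $t>r$, and fix a block $B$. By the Cauchy–Schwarz inequality and the choice of $r$,

$$\rho(|B|)+\sqrt{|B|\ln T}\ \le\ \sqrt{3|B|\Lambda}\ \le\ \sqrt{6t\Lambda/r}\ \le\ 1/\eta.\tag{1}$$

Let $G$ be the sum of the losses in $I$ before $B$, and $\Delta$ the sum of the losses in $B$. For the pool $g_1,\dots,g_P$ we set

$$X_i:=e^{-\eta\Delta(g_i)},\qquad S:=X_1+\dots+X_P,\qquad M:=\max_{h\in\mathcal H}e^{-\eta\Delta(h)}.$$

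Fix the choices of $A(B)$, and let $Y$ be their regret in $B$. The final weight of $A(B)$ is then $3Me^{-\eta Y}$. By (A), the expected loss of $A(I)$ in $B$ is at most

$$\frac{\eta|B|}8+\frac1\eta\,E\Big[\ln\frac{P+3}{S+3Me^{-\eta Y}}\Big],\tag{2}$$

where the expectation refers to the pool.

We now average over $Y$, which is independent of the pool. The function $y\mapsto\ln(S+3Me^{-\eta y})$ is convex and decreasing. Furthermore $E[Y]\le1/\eta$, by (1) and the induction hypothesis. Since $3/e>1$, Jensen's inequality allows us to replace the denominator in (2) by $S+M$.

The decisive point is that $M$ is at least the final weight of one further member of the pool. Let $X_0$ be an independent copy of $X_1$. Then by symmetry

$$E[X_0]\cdot E\Big[\frac1{S+M}\Big]=E\Big[\frac{X_0}{S+M}\Big]\le E\Big[\frac{X_0}{X_0+X_1+\dots+X_P}\Big]=\frac1{P+1}.$$

The definition of a sampler gives $E[X_0]\ge e^{-1/r}Z(G+\Delta)/Z(G)$. Since the logarithm is concave and $\ln\frac{P+3}{P+1}\le1/r$, we get

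$$E\Big[\ln\frac{P+3}{S+M}\Big]\le\ln\frac{Z(G)}{Z(G+\Delta)}+\frac2r.\tag{3}$$

The logarithms on the right telescope over the $r$ blocks. Let $G_I$ be the sum of all losses in $I$. We have $Z(0)=1$ and $Z(G_I)\ge e^{-\eta\min G_I}/N$. Hence the expected loss of $A(I)$ is at most

$$\frac{\eta t}8+\frac{2-\ln Z(G_I)}{\eta}\ \le\ \min G_I+\frac{\eta t}8+\frac{2+\ln N}\eta\ =\ \min G_I+\rho(t).\tag{4}$$

This completes the induction.

The recursion has $O(\Lambda)$ levels, and the intervals on one level are disjoint. Each $A(I)$ calls the sampler at most $2r^2$ times, and spends $O(r)$ further steps and evaluations per round. The stated bounds follow, because $\sum\tau(|I|)\le\tau(T)$ on each level. ∎

**Remark:** A small pool misrepresents $\pi_{G+\Delta}$ only if some hypothesis does far better in $B$ than is typical for $\pi_G$. In just this case $A(B)$ also does far better. The learner therefore never has to keep track of the exponential weights distribution inside a block.

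To obtain fast samplers we compress the examples. The next lemma plays the role of Theorem 3 in [Ma]. It uses the standard device of discarding light dyadic boxes. The *dominance sum* of a weighted point set in $\{0,\dots,n-1\}^k$ assigns to each $c\in\{0,\dots,n\}^k$ the total weight of the points $z$ with $z_i<c_i$ for all $i$.

**Lemma:** *Given $t$ points with weights $\pm1$ and a number $\kappa>0$, one can compute in $\tilde O(t)$ steps a set of $\tilde O(t/\kappa)$ weighted points whose dominance sum differs everywhere by at most $\kappa$ from that of the given points.*

**Proof:** Set $b:=1+\log_2n$. The binary expansion of $c_i$ splits $[0,c_i)$ into at most $b$ dyadic intervals. The values $c_i$ for which a given dyadic interval occurs in this splitting form an interval $[u,v)$ with $u\ge1$, which may be empty. Hence the dominance sum equals

$$\sum_Q w(Q)\cdot[c\in Q'].$$

Here $Q$ ranges over the products of $k$ dyadic intervals, $w(Q)$ is the weight in $Q$, and $Q'$ is a box. Each $c$ lies in at most $b^k$ boxes $Q'$.

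Delete all terms for which $Q$ contains at most $\kappa/b^k$ points. This causes an error of at most $\kappa$. Each point lies in $b^k$ boxes $Q$, so at most $tb^{2k}/\kappa$ terms remain, and they can be found by sorting. Finally $[u\le c_i<v]=[u-1<c_i]-[v-1<c_i]$. Thus each remaining term is the dominance sum of at most $2^k$ weighted points. ∎

We describe a rectangle $[x_1,x_2)\times[y_1,y_2)$ by numbers $x_1\le x_2$ and $y_1\le y_2$ from $\{0,\dots,n\}$. Two disjoint rectangles are separated by a horizontal or a vertical line. We describe their union by one bit for this direction and, in the horizontal case, by numbers $x_1\le x_2$, $x_3\le x_4$ and $y_1\le y_2\le y_3\le y_4$. For either class let $\nu$ be uniform on the descriptions, and set $N:=2(n+1)^8$.

**Theorem 2:** *For each of the classes $\mathcal R_2$ and $\mathcal U\text{-}\mathcal R_2$ over $\{0,\dots,n-1\}^2$ there is a proper on-line learner that needs altogether $\tilde O(T)$ steps and has expected regret at most $\rho(T)+1=O(\sqrt{T\log n})$ against every adaptive adversary.*

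**Proof:** We change the learners $A(I)$ in one respect. In *every* round of a block $B$ we draw a new pool, still using only the losses in $I$ before $B$. Each member gets the weight that it would have if it had been in the pool since the start of $B$. The output distribution of the sampler below is a fixed function of its input. Hence all pools for $B$ have the same distribution.

**Analysis of the regret:**

Let $Y_I$ be the actual regret of $A(I)$ in $I$. Let $f_s$ be the expected loss of $A(I)$ in round $s$, given the earlier rounds, $\ell_s$, and the choice of the current $A(B)$ in round $s$ (if there is one). Let $W_I$ be the actual loss of $A(I)$ minus $\sum_{s\in I}f_s$. Then $E[W_I]=0$, and (B) applies to $W_I$.

Consider any outcome of the game, and regard its losses and the choices of $A(B)$ as fixed sequences. By linearity of expectation, $\sum_{s\in B}f_s$ equals the expected loss on these sequences with a *single* independent pool. It is therefore bounded by (2) with $Y=Y_B$. Writing $x^+:=\max(x,0)$, we have

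$$S+3Me^{-\eta Y_B}\ge(S+M)\,e^{-\eta(Y_B-1/\eta)^+}.$$

Thus (3) and (4) yield for every outcome

$$Y_I\le\rho(|I|)+W_I+\sum_B(Y_B-1/\eta)^+.\tag{5}$$

For $|I|\le r$ this holds with an empty sum, by the first case in the proof of Theorem 1.

Define

$$\xi(I):=E\big[(Y_I-\rho(|I|)-\sqrt{|I|\ln T})^+\big].$$

We always have $W_I\le|I|$. By (B), $W_I$ exceeds $\sqrt{|I|\ln T}$ with probability at most $T^{-2}$. Hence (1) and (5) imply

$$\xi(I)\le|I|/T^2+\sum_B\xi(B).$$

When one unfolds this recursion, each of its at most $T$ levels contributes at most $1/T$. For $I=\{1,\dots,T\}$ we get $\sum_B\xi(B)\le1$. Taking expectations in (5) now gives $E[Y_I]\le\rho(T)+1$.

**Construction of the sampler:**

Give negative examples the weight $+1$ and positive examples the weight $-1$. Then $G(h)$ is, up to an additive constant, the weight inside $h$. This weight is a signed sum of at most 8 values of the dominance sum. By the Lemma with $\kappa:=\theta_t/8$ we may replace the examples by $K=\tilde O(\sqrt t)$ weighted points. We show that for these points one can draw exact samples in $\tilde O(1)$ steps each, after $\tilde O(K^2)=\tilde O(t)$ steps of preprocessing.

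The second coordinates of the points divide $\{0,\dots,n\}$ into at most $K+1$ intervals, which we call *zones*. The set of points in a band $y\le z_2<y'$ depends only on the zones $a\le a'$ of $y$ and $y'$. For each such pair we compute

$$Z_{a,a'}:=\sum_{0\le x\le x'\le n}\exp\big(-\eta_t\cdot\text{weight of the band in the columns }[x,x')\big).$$

For this we use a relative of the MIN-tree of [Ma], with sums and products in place of minima and sums. A pair $x\le x'$ corresponds to a nondecreasing assignment of the states 0, 1, 2 (left, inside, right) to the $n$ columns. A column of weight $w$ gets a $3\times3$ matrix. Its entry $(i,j)$ is $0$ if $i>j$, is $e^{-\eta_tw}$ if $i\le j=1$, and is $1$ otherwise. We put these matrices at the leaves of a complete binary tree, and label each inner node with the product of the matrices of its children. Then $Z_{a,a'}$ is the sum of row 0 at the root.

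The tree of an empty band has only $O(\log n)$ different subtrees. For each $a$ we start with this tree and insert the points from bottom to top. An insertion changes $O(\log n)$ nodes, which we copy instead of overwriting them. Thus the trees for all pairs $a\le a'$ are available after $\tilde O(K^2)$ steps.

To draw $(x,x')$ from such a tree, one first chooses the last state according to row 0 at the root. At each node one then chooses the state between its two children, proportionally to the corresponding term of the matrix product. One descends only into nodes whose entry state and exit state differ. There are at most two such nodes per level.

It remains to draw the $y_i$. For a horizontal separation, their zones $a_1\le\dots\le a_4$ must be chosen with probability proportional to

$$Z_{a_1,a_2}\,Z_{a_3,a_4}\prod_{i=1}^4\frac{|a_i|+j_i-1}{j_i},\qquad\text{where } j_i:=|\{i'\le i:a_{i'}=a_i\}|.$$

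The last product counts the nondecreasing tuples $(y_1,\dots,y_4)$ with these zones. The whole expression is the weight of a path in a layered graph with $O(K)$ nodes $(i,a_i,j_i)$ and $O(K^2)$ edges. We compute for each node the total weight of the paths that start there, together with partial sums over its outgoing edges. A random path then costs four binary searches.

Within the chosen zones we take a uniform nondecreasing tuple. The direction of the separation is chosen according to the two total weights. For $\mathcal R_2$ one omits $a_3$ and $a_4$.

**Computation time:**

Each $A(I)$ carries out the preprocessing at most $r$ times, which costs $\tilde O(|I|)$ steps. It also keeps, in a search tree, the weight of every dyadic box that contains an example of the current block. An update takes $\tilde O(1)$ steps, and so does the computation of the exact loss of a hypothesis in the block so far. Hence a new pool with its weights costs $\tilde O(1)$ steps per round. Summation over the levels gives $\tilde O(T)$. ∎

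## 3 EXTENSIONS AND APPLICATIONS

For many classes one has an algorithm for minimization rather than for sampling. The same recursion works for such an algorithm, provided that it accepts a linear perturbation of the kind used in [KV], [SKS] and [DHL].

Assume that hypotheses are given by descriptions of $D$ bits, so that $\mathcal H\subseteq\{0,1\}^D$. A *minimizer* receives a number $t$, at most $t$ loss functions with sum $G$, and a vector $\gamma\in\mathbf R^D$. It returns some $h\in\mathcal H$ that minimizes $G(h)+\gamma\cdot h$ up to an additive error $\sqrt t$.

Suppose for example that every hypothesis is determined by its values on $D$ fixed points, as in [SKS]. Then $\gamma$ amounts to $D$ additional weighted examples. In this case a minimizer is just an approximation algorithm for the weighted minimizing disagreement problem.

**Theorem 3:** *Assume that $\mathcal H\subseteq\{0,1\}^D$ has a minimizer with running time $\tau(t)$, where $\tau(t)/t\ge1$ is nondecreasing. Set $P:=\lceil3\ln(32D^4)\rceil$. Then one can achieve expected regret at most $8D^2\sqrt{T\ln(P+1)}$ against every oblivious adversary, with $O(D^4P\,\tau(T)\log(2T))$ steps and $O(PT\log(2T))$ evaluations of a loss function.*

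**Proof:** In this proof we set $r:=32D^4$ and $C:=8D^2\sqrt{\ln(P+1)}$. We construct learners $A(I)$ with expected regret at most $C\sqrt t$, where $t=|I|$. For $t\le r$ any fixed hypothesis will do, since $t\le\sqrt{rt}\le C\sqrt t$.

For $t>r$ we divide $I$ into $r$ blocks as before, and set $a:=C\sqrt t/(4D^2)$. Then $a\ge\sqrt t$, and by induction each $A(B)$ has expected regret at most $a$.

Let $\gamma$ have independent coordinates with density proportional to $e^{-|x|/(2aD)}$. The pool for $B$ consists of $P$ outputs of the minimizer on the losses in $I$ before $B$, with independent vectors $\gamma$. We combine the pool and $A(B)$ by (A), with equal weights and the rate that is suitable for $|B|$ rounds.

Define $G$ and $\Delta$ as before, and set

$$\mu:=\min\Delta,\qquad U:=\min\{\mu+a,\ \Delta(g_1),\dots,\Delta(g_P)\}.$$

The minimum is a concave function, and $A(B)$ is independent of the pool. Hence the expected loss of $A(I)$ in $B$ is at most $E[U]+\sqrt{|B|\ln(P+1)/2}$.

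We compare $E[U]$ with the increase of the potential $\Phi(G):=E[\min_h(G(h)+\gamma\cdot h)]$. Let $\mathrm{gap}(h)$ be the amount by which $G(h)+\gamma\cdot h$ exceeds its minimum over $\mathcal H$. Then

$$\Phi(G+\Delta)-\Phi(G)=E[V],\qquad\text{where } V:=\min_h\big(\Delta(h)+\mathrm{gap}(h)\big)\ge\mu.$$

Fix $h$ and assume that $\mathrm{gap}(h)<a$. Subtract $2a$ from $\gamma_i$ wherever $h_i=1$, and add $2a$ wherever $h_i=0$. Afterwards $h$ beats every other hypothesis by more than $a$, so the minimizer must return it. This translation changes the density of $\gamma$ by a factor of at most $e$. Hence

$$\Pr[g_1=h]\ge\Pr[\mathrm{gap}(h)<a]/e.$$

Let $\mu<y\le\mu+a$ and $p:=\Pr[V<y]$. If $V<y$, then some $h$ has $\Delta(h)<y$ and $\mathrm{gap}(h)<a$. Summation over all $h$ with $\Delta(h)<y$ therefore gives $\Pr[\Delta(g_1)<y]\ge p/e$. By convexity in $p$,

$$\Pr[U\ge y]\le(1-p/e)^P\le1-p+(1-1/e)^P\le\Pr[V\ge y]+1/r.$$

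Integration over $y$ yields $E[U]\le E[V]+a/r$.

We now sum over the blocks. Since $E[\gamma]=0$, we have $\Phi(G_I)\le\min G_I$. Furthermore $-\Phi(0)\le\sum_iE[(-\gamma_i)^+]=aD^2$. Thus the expected regret is at most

$$aD^2+a+\sqrt{rt\ln(P+1)/2}\ \le\ \big(\tfrac14+\tfrac14+\tfrac12\big)\,C\sqrt t.$$

The computation time is estimated as in Theorem 1. ∎

The empirical studies that motivated [Ma] used short boolean combinations of threshold tests. We fix a boolean function $\varphi$ of $k\ge3$ variables and attributes $i_1,\dots,i_k$, which need not be different. A *rule* is a hypothesis of the form

$$z\mapsto\varphi\big([z_{i_1}<c_1],\dots,[z_{i_k}<c_k]\big),\qquad c\in\{0,\dots,n\}^k.$$

**Theorem 4:** *For every such class of rules there is a proper on-line learner with expected regret $\tilde O(\sqrt T)$ against every oblivious adversary that needs altogether $\tilde O(T+T^{k/4})$ steps. In particular, rules with at most four tests need amortized time $\tilde O(1)$ per example.*

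**Proof:** We write the $c_j$ in binary, so that $D=O(\log n)$, and construct a minimizer for Theorem 3.

The loss on one example is a multilinear polynomial in the $k$ tests, with bounded integer coefficients. Hence $G$ is a constant plus fewer than $2^k$ dominance sums, each of $O(t)$ points with weights $\pm1$. By the Lemma we can approximate $G$ within $\sqrt t/2$ by a weighted sum $\tilde G$ of $K=\tilde O(\sqrt t)$ indicator functions of boxes in $\{0,\dots,n\}^k$. It suffices to minimize $\tilde G(h)+\gamma\cdot h$ exactly.

The boxes divide the range of each $c_j$ into $O(K)$ intervals. The perturbation is a sum of $k$ terms, and the $j$-th term is linear in the bits of $c_j$. Its minimum over an interval is found in $\tilde O(1)$ steps: split the interval into dyadic ones, and in each of these choose the free bits by the signs of $\gamma$. We add for each interval the corresponding slab as a further box, with this minimum as its weight.

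We now need a point of minimal total weight with regard to $O(K)$ weighted boxes in dimension $k$. This is the weighted depth problem, which Chan [Cha] solves for $k\ge3$ in $O(K^{k/2})$ steps. (Signs do not matter, since the complement of a box is a disjoint union of at most $2k$ boxes.) Thus $\tau(t)=\tilde O(t+t^{k/4})$. ∎

For halfspaces we return to Theorem 1. We say that a hyperplane *crosses* a simplex if it meets its interior. We need two further results, both for fixed $d$.

(C) [Chz] There is a constant $c>1$ with the following property. For $K$ hyperplanes in $\mathbf R^d$ one can compute in $O(K^d)$ steps partitions $\mathcal C_0=\{\mathbf R^d\},\mathcal C_1,\dots,\mathcal C_J$ of $\mathbf R^d$ into possibly unbounded simplices, where $J$ is minimal with $c^J>K$. Each simplex of $\mathcal C_j$ is divided into $O(1)$ simplices of $\mathcal C_{j+1}$. There are $O(c^{jd})$ simplices in $\mathcal C_j$, and each is crossed by at most $K/c^j$ hyperplanes. Repetitions and degeneracies are handled by the usual symbolic perturbation.

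(D) Draw $K$ hyperplanes independently from a multi-set of hyperplanes. Then with probability at least $1-\delta$, every simplex that is crossed by a fraction $p$ of the drawn hyperplanes is crossed by at most a fraction $2p+O(\log(K/\delta)/K)$ of all of them. This is Vapnik's bound on relative deviations (see [AS]).

**Theorem 5:** *For every fixed $d\ge2$ there is a proper on-line learner for halfspaces over $\{0,\dots,n-1\}^d$ with expected regret $O(\sqrt{T\log n})$ against every oblivious adversary that needs altogether $\tilde O(T^{d/2})$ expected steps.*

**Proof:** Choose $v$ uniformly on the surface of $[-1,1]^{d+1}$. Let $\nu$ be the resulting distribution of the set of grid points $z$ with $v\cdot(z,1)>0$.

Every halfspace over the grid corresponds to a solvable system of inequalities $\pm v\cdot(z,1)\ge1$ of full rank. By Cramer's rule this system has a solution with entries of absolute value $n^{O(1)}$. After scaling it to the surface, all $v$ within some distance $n^{-O(1)}$ define the same hypothesis. Thus Theorem 1 applies with $N=n^{O(1)}$.

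To construct a sampler we adapt the counting method of [MP 21]. Set $\theta:=\theta_t/2$ and $\delta:=1/(16(d+1)r)$. We treat the $2(d+1)$ facets of the cube separately, and identify the affine hull of a facet with $\mathbf R^d$. The loss of an example is constant on either side of some hyperplane in this space.

Apply (C) to $K$ random examples from the list. By (D), with probability at least $1-\delta$ each simplex of $\mathcal C_j$ is crossed by at most $\lambda t/c^j$ examples, where $1\le\lambda=O(\log(K/\delta))$. We choose $K=\tilde O(t/\theta)=\tilde O(\sqrt t)$ so large that this bound is at most $\theta/2$ for $j=J$. We set

$$m_j:=\max(\lambda t/c^j,\ \theta),\qquad p_j:=\min(1,\ \lambda'm_j/\theta^2),$$

where $\lambda'$ will be fixed below.

Give each example an independent uniform number in $[0,1]$. Call the example *active on level $j$* if this number is at most $p_j$. Each simplex of $\mathcal C_j$ keeps a list of the examples that are active on level $j$ and cross it. Since the $p_j$ do not increase, this list can be extracted from the list of its parent.

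If an example in a list on level $j$ does not cross some child of that simplex, then it contributes to this child its loss there, divided by $p_j$. For $\sigma\in\mathcal C_J$ let $\tilde G(\sigma)$ be the sum of the contributions along the path to $\sigma$.

Each example that does not cross $\sigma$ stops crossing at a unique level of this path. Its contribution therefore has its loss on $\sigma$ as expectation. The contributions of different examples are independent. Those with $p_j<1$ are bounded by $\theta/\lambda'$, and the others are constant. The total variance is at most

$$\sum_{j<J,\ p_j<1}m_j/p_j\le J\theta^2/\lambda'.$$

By Bernstein's inequality, some $\lambda'=\tilde O(1)$ makes the deviation at most $\theta/2$ for all $\sigma$ simultaneously, with probability at least $1-\delta$. The examples that cross $\sigma$ cause a further error of at most $\theta/2$.

Thus with probability at least $1-1/(4r)$ we have $|\tilde G-G|\le\theta$ almost everywhere on all facets. Intersect each simplex of $\mathcal C_J$ with its facet. Choose one of these polytopes with probability proportional to its volume times $e^{-\eta_t\tilde G}$, and output a uniform point in it. Each $h$ is then produced with probability at least

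$$\big(1-\tfrac1{4r}\big)\,e^{-1/(2r)}\,\pi_G(h)\ \ge\ e^{-1/r}\pi_G(h).$$

If the event in (D) holds, the expected time is $\tilde O(t+K^d)$ plus

$$O\Big(\sum_jc^{jd}m_jp_j\Big)=\tilde O\big((t/\theta)^2K^{d-2}+K^d\big)=\tilde O(t^{d/2}).$$

Otherwise it is $\tilde O(tK^d)$. We make this case negligible by using (D) with $\delta/t$ in place of $\delta$, which affects only logarithmic factors. Hence Theorem 1 applies with $\tau(t)=\tilde O(t^{d/2})$. ∎

**Remark:** Any improvement of these exponents carries over to batch learning. Assume that a proper on-line learner has expected regret $\tilde O(\sqrt T)$ and total time $\tilde O(T^\alpha)$. Feed it $T=\tilde O(m^2)$ independent draws from a training set of $m$ grid examples, and output its hypothesis from a random round. For suitable $T$, the expected error rate of this hypothesis on the training set is within $1/(4m)$ of the optimum. By Markov's inequality it is then exactly optimal with probability at least $3/4$. This solves the minimizing disagreement problem in $\tilde O(m^{2\alpha})$ steps. For halfspaces, $\alpha<d/2$ would beat the classical bound $O(m^d)$ [DEM] on grids of polynomial size.

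## 4 CONCLUSION

We have shown that a batch algorithm for sampling or for perturbed minimization yields an on-line learner against oblivious adversaries, with an overhead that is polynomial in $\log T$ and in the description length of a hypothesis. In the case of sampling, even the leading constant of the regret of exponential weights is preserved. For rectangles, unions of two disjoint rectangles, and halfplanes, the regret is optimal up to a constant factor and the computation time is optimal up to logarithmic factors.

Our time bounds are amortized, and we have made no attempt to keep the logarithmic factors small. The treatment of adaptive adversaries relies on the fact that one can draw and evaluate a further rectangle in polylogarithmic time. It remains open whether halfplanes can be learned equally fast against an adaptive adversary.

## References

[AS] M. Anthony, J. Shawe-Taylor, *A result of Vapnik with applications*, Discrete Applied Mathematics, vol. 47, 1993

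[AT] J. Altschuler, K. Talwar, *Online learning over a finite action set with limited switching*, Proc. of COLT, 2018

[BH] G. Buzaglo, E. Hazan, *Oracle-efficient online classification with stochastic inputs and adversarial outputs*, arXiv:2609.33760, 2026

[BPS] S. Ben-David, D. Pál, S. Shalev-Shwartz, *Agnostic online learning*, Proc. of COLT, 2009

[Cha] T. M. Chan, *Klee's measure problem made easy*, Proc. of FOCS, 2013

[Chz] B. Chazelle, *Cutting hyperplanes for divide-and-conquer*, Discrete and Computational Geometry, vol. 9, 1993

[CK] V. Cohen-Addad, V. Kanade, *Online optimization of smoothed piecewise constant functions*, Proc. of AISTATS, 2017

[CL] N. Cesa-Bianchi, G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006

[DEM] D. P. Dobkin, D. Eppstein, D. P. Mitchell, *Computing the discrepancy with applications to supersampling patterns*, ACM Trans. on Graphics, vol. 15, 1996

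[DGS] A. Daniely, A. Gonen, S. Shalev-Shwartz, *Strongly adaptive online learning*, Proc. of ICML, 2015

[DHL] M. Dudík, N. Haghtalab, H. Luo, R. E. Schapire, V. Syrgkanis, J. W. Vaughan, *Oracle-efficient online learning and auction design*, J. of the ACM, vol. 67, 2020

[GVW] S. Geulen, B. Vöcking, M. Winkler, *Regret minimization for online buffering problems using the weighted majority algorithm*, Proc. of COLT, 2010

[HK] E. Hazan, T. Koren, *The computational power of optimization in online learning*, Proc. of STOC, 2016

[HS] E. Hazan, C. Seshadhri, *Efficient learning algorithms for changing environments*, Proc. of ICML, 2009

[KV] A. Kalai, S. Vempala, *Efficient algorithms for online decision problems*, J. Comput. Syst. Sci., vol. 71, 2005

[LW] N. Littlestone, M. K. Warmuth, *The weighted majority algorithm*, Inf. and Comp., vol. 108, 1994

[Ma] W. Maass, *Efficient agnostic PAC-learning with simple hypotheses*, Proc. of COLT, 1994

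[MP 18] M. Matheny, J. M. Phillips, *Computing approximate statistical discrepancy*, Proc. of ISAAC, 2018

[MP 21] M. Matheny, J. M. Phillips, *Approximate maximum halfspace discrepancy*, arXiv:2106.13851, 2021

[PZ] B. Peng, F. Zhang, *Online prediction in sub-linear space*, Proc. of SODA, 2023

[SKS] V. Syrgkanis, A. Krishnamurthy, R. E. Schapire, *Efficient algorithms for adversarial contextual learning*, Proc. of ICML, 2016
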